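# Where Should the Ladder Start? Dynamic Posterior Exploration for the Spike-and-Slab LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spike-and-Slab LASSO is computed by raising the spike penalty $\lambda_0$ along a ladder of warm starts that begins at the slab penalty $\lambda_1$. We ask what this ladder requires of the design, measured by the order $s$ of a sparse Riesz condition. We study the EM implementation with $p\ge n$, $q$ nonzero coefficients, known noise scale, and fixed prior odds $p^a$ against inclusion, where $a$ is a large constant. Our ladders at most double at each step and take about $\log_2 n$ steps near the noise level.

A ladder started from zero at the noise level attains the squared error rate $q\log p/n$ when $s\gtrsim q$. A ladder started at $\lambda_1$ attains it when $s\gtrsim q+n/(a\log p)$. This order is sharp for sub-Gaussian errors: skewed errors can make the doubling ladder diverge when there is no signal. With Gaussian errors, that cannot happen for any design. Yet with Gaussian errors and two nonzero coefficients, the doubling ladder can fail for $s$ of order $(n/\log p)^{2/3}$. For $p\asymp n$, the exponent $2/3$ is exact up to $O(1/a)$.

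## 1 Introduction

Consider the linear model
$$Y=X\beta_0+\varepsilon,$$
where $X$ is $n\times p$ with $p\ge n$ and $\|X_j\|^2=n$, and $\beta_0$ has support $S_0$ of size $q$. The Spike-and-Slab LASSO (SSL) of Ročková and George (2018) gives each coefficient a mixture of two Laplace priors, a slab with small penalty $\lambda_1$ and a spike with large penalty $\lambda_0$. They prove rates for the global posterior mode. What is computed, however, is the end of a path. In *dynamic posterior exploration*, $\lambda_0$ climbs a ladder from $\lambda_1$, and each solution initializes the next.

The bottom rungs are there to help, since the first problem is convex and the starting vector is forgotten. Table 1 in the supplement of that paper hints that they also have a price. The ladder $\{1,2,\dots,100\}$ gives mean squared error $3.64$ from every starting vector tried. The ladder $\{10,20,\dots,100\}$, started at zero, gives $1.96$. Can the bottom rungs do lasting harm, and what must the design satisfy to prevent it?

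Earlier theory does not reach these rungs. The EM algorithm for the SSL is a local linear approximation (Zou and Li, 2008; Candès et al., 2008). Such schemes and their local solutions were analyzed by Zhang (2010), Fan et al. (2014), Wang et al. (2014), Loh and Wainwright (2015), and Feng and Zhang (2019). The last paper includes the SSL under a bound on its concavity. These works use penalty levels of order at least $\sqrt{n\log(p/q)}$ and design conditions of order $q$. The ladder starts far below that level, where the LASSO fits the noise (Bellec, 2018). It ends where the concavity $(\lambda_0-\lambda_1)^2/4$ greatly exceeds $n$. The justifications of the ladder that we know of are heuristic (Bai et al., 2021; Arenaza et al., 2026).

Under the conditions of Section 2, and with $L=a\log p$, our results are as follows.

1. A ladder started at the noise level needs a design condition of order $q$. A ladder started at $\lambda_1$ works under order $q+n/L$. Both guarantees need no minimal signal strength and hold on all later rungs.
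2. The order $n/L$ cannot be lowered for sub-Gaussian errors, even if $\beta_0=0$.
3. With Gaussian errors and $\beta_0=0$, the ladder returns zero for every design.
4. With Gaussian errors, $q=2$ and $p\asymp n$, the order needed by the doubling ladder is $n^{2/3+O(1/a)}$.

In both of our counterexamples, deleting the bottom rungs repairs the estimator.

Section 2 defines the procedure. Sections 3 and 4 treat sub-Gaussian and Gaussian errors, and Section 5 concludes. Proofs are in the Appendix.

## 2 Dynamic Posterior Exploration

### 2.1 The EM Ladder

For a mixing weight $\theta$, put
$$p^\star(x)=\Big[1+\frac{1-\theta}{\theta}\frac{\lambda_0}{\lambda_1}e^{-(\lambda_0-\lambda_1)|x|}\Big]^{-1},\qquad \lambda^\star(x;\lambda_0)=\lambda_1p^\star(x)+\lambda_0[1-p^\star(x)].$$
Given $\lambda_0^{(1)}\le\lambda_0^{(2)}\le\cdots$, the algorithm picks any
$$\beta^{(t)}\in\arg\min_\beta\Big\{\tfrac12\|Y-X\beta\|^2+\sum_j\lambda^\star\big(\beta_j^{(t-1)};\lambda_0^{(t)}\big)|\beta_j|\Big\}.$$
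This is update (C.1) of Ročková and George (2018). The distinct values of $\lambda_0^{(t)}$ are the *rungs*. A rung may be used for any number of steps.

Call $\bar\lambda=4\sqrt{n\log p}$ the *noise level*. We assume throughout that
$$\frac{1-\theta}{\theta}=p^a=e^L,\qquad \frac{\sqrt n}{p}\le\lambda_1\le\bar\lambda,\qquad \lambda_1\le\lambda_0^{(t)}\le p^a\lambda_1,\qquad\lambda_0^{(t+1)}\le2\lambda_0^{(t)}.$$
We also assume that at least $\lceil\log_2n\rceil+1$ steps have $\lambda_0^{(t)}\in[4\bar\lambda,8\bar\lambda]$. Let $t_0$ be the step at which this count is reached.

**Definition 1.** A ladder is *complete* if $\lambda_0^{(1)}=\lambda_1$, in which case $\beta^{(0)}$ is irrelevant. It is *shortened* if $\lambda_0^{(1)}\ge4\bar\lambda$ and $\beta^{(0)}=0$. A *doubling ladder* is a complete ladder with rungs $\lambda_1,2\lambda_1,4\lambda_1,\dots$

### 2.2 Design and Errors

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

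**Definition 2** (Zhang and Huang, 2008). For $0<\kappa<1$ and $1\le s\le n$, the design satisfies the sparse Riesz condition $\mathrm{SRC}(s,\kappa)$ if
$$\kappa\|h\|\le\|Xh\|/\sqrt n\le\|h\|/\kappa\quad\text{whenever }\|h\|_0\le s.$$

For $\kappa$ near one, this is restricted isometry. We call the errors *sub-Gaussian* if $\mathsf E e^{v'\varepsilon}\le e^{\|v\|^2}$ for all $v$. All statements are for sufficiently large $n$.

## 3 The Price of the Bottom Rungs

**Theorem 1.** *Assume sub-Gaussian errors and $\mathrm{SRC}(s,\kappa)$. There are $a_0,C_1,C$, depending only on $\kappa$, such that for $a\ge a_0$, with probability at least $1-2/p-e^{-n/2}$, the bounds*
$$\|\beta^{(t)}\|_0\le Cq,\qquad\|X(\beta^{(t)}-\beta_0)\|^2+n\|\beta^{(t)}-\beta_0\|^2\le CqL\qquad\text{for all }t\ge t_0\tag{3.1}$$
*hold*

*(a) for every shortened ladder, if $s\ge C_1q$;*

*(b) for every complete ladder, if $s\ge C_1(q+n/L)$.*

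Random sign designs satisfy $\mathrm{SRC}(cn/\log p,1/2)$ with high probability (Baraniuk et al., 2008). Part (b) therefore covers them when $a$ is large and $q\log p/n$ is small. Still, (b) asks far more than (a). The next result shows that it must.

**Theorem 2.** *Let the errors be independent, equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. There are absolute constants $a_0,c,C$ such that the following holds for each fixed $a\ge a_0$. For some $\lambda_1\in[n^{-1/2},2n^{-1/2}]$, there is a design with $p=n$ and*
$$\max_{i\ne j}|X_i'X_j|/n\le CL/n$$
*on which, when $\beta_0=0$, with probability at least $0.9$ every doubling ladder has*
$$\|\beta^{(t)}\|_0\ge cn/L,\qquad\|\beta^{(t)}\|^2\ge cL\qquad\text{for all }t\ge t_0.$$

These errors have mean zero and variance one, and they are sub-Gaussian by Hoeffding's lemma. By Gershgorin's theorem, the design satisfies $\mathrm{SRC}(c_\kappa n/L,\kappa)$ for every $\kappa<1$. The order in Theorem 1(b) is thus sharp. On the same design, a shortened ladder returns exactly zero with high probability.

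## 4 Gaussian Errors

In this section $\varepsilon\sim N(0,I_n)$. The trap in Theorem 2 relies on a systematic bias in thresholded skewed noise. The following inequality rules out such a bias for Gaussian noise.

**Lemma 1.** *For any $X$ and $\lambda>0$, let $f(y)=\min_u\{\frac12\|y-Xu\|^2+\lambda|u|_1\}$. Then*
$$\mathsf E\exp\{f(\varepsilon)-f(\varepsilon-v)\}\le1\qquad\text{for every }v\in\mathbb R^n.$$

**Theorem 3.** *There is an event of probability at least $1-3/p-e^{-n/2}$ on which the following hold.*

*(a) Let $\beta_0=0$, and let $a$ exceed an absolute constant. With no condition on the design beyond its normalization, every complete ladder has $\beta^{(t)}=0$ whenever $\lambda_0^{(t)}\ge4\bar\lambda$.*

*(b) Let $q\ge1$ and assume $\mathrm{SRC}(s,\kappa)$. There are $a_0,C_1,C$, depending only on $\kappa$, such that for $a\ge a_0$, (3.1) holds for every complete ladder with at most $R$ rungs below $4\bar\lambda$, provided that*
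$$s\ge C_1Re^{CR/a}\big\{q+q^{1/3}(n/L)^{2/3}\big\}.$$

A doubling ladder has $R\le2\log p$. For such a ladder the power $2/3$ cannot be reduced.

**Theorem 4.** *Fix $\kappa<1$, and fix $a$ above an absolute constant. There is $c=c(\kappa)>0$ with the following property. Let $n^{-1/2}\le\lambda_1\le1$ and*
$$\sqrt n\le s\le c\{n/(a\log n)\}^{2/3}.$$
*Then there are a design with $n\le p\le2n$ satisfying $\mathrm{SRC}(s,\kappa)$ and a vector $\beta_0$ with $q=2$ such that, with probability tending to one, every doubling ladder fails. Specifically, for all $t\ge t_0$, $\beta^{(t)}$ has at least $s$ false positives and vanishes at a coordinate where $\beta_{0j}\ge c\sqrt n/s$.*

For $s\asymp\sqrt n$, the missed coefficient is bounded away from zero. On the same design, a shortened ladder has squared error $O(\log p/n)$. Theorems 3(b) and 4 together give the following.

**Corollary 1.** *Consider doubling ladders with Gaussian errors, $\lambda_1=1$, $q=2$ and $n\le p\le2n$. Fix $\kappa<1$, $\delta\in(0,1/6)$ and $a\ge a_0(\kappa,\delta)$. Then a sparse Riesz condition of order $n^{2/3+\delta}$ guarantees (3.1) with probability tending to one. A condition of order $n^{2/3-\delta}$ does not.*

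The proofs explain the exponent. On the bottom rungs, the many coefficients that fit the noise can hide a signal whose spike penalty would be of order $n/\sqrt s$. Each $L$ units of this saving can push one false variable into the slab. The design no longer protects the estimator once about $s$ such variables have entered. The balance is $n/(L\sqrt s)\asymp s$.

## 5 Discussion

The bottom rungs remove dependence on the starting vector, but they raise the order of the required design condition from $q$ to a power of $n$. Starting from zero at the noise level avoids this cost.

Our results concern EM updates with fixed $\theta$ and known noise scale. They do not cover the coordinate-wise implementation or updates of $\theta$. The constants are large, so the theorems do not apply directly to the simulation that prompted the question. Both counterexamples use doubling ladders. For much finer ladders with Gaussian errors, we have not determined whether the order $n/L$ can be lowered.

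## A Proofs of Section 3

### A.1 Preliminaries

Constants $c,C$ depend at most on $\kappa$, and we take $a\ge200$. Rescale by
$$A=X/\sqrt n,\quad b^t=\sqrt n\,\beta^{(t)},\quad b^*=\sqrt n\,\beta_0,\quad\mu_t=\lambda_0^{(t)}/\sqrt n,\quad\omega=\lambda_1/\sqrt n,\quad\nu=4\sqrt{\log p}.$$
We may take $b^0=0$. Put $\Theta^t=b^t-b^*$ and $L_\mu=L+\log(\mu/\omega)\in[L,2L]$. Step $t$ is a weighted LASSO with weights $w^t_j=\mu_t-(\mu_t-\omega)\gamma_j^t$, where
$$\gamma_j^t=p^\star_{\mu_t}(b_j^{t-1}),\qquad p_\mu^\star(x)=[1+e^{L_\mu-(\mu-\omega)|x|}]^{-1}.$$
All minimizers share one residual $r$. They are characterized by the KKT conditions $A_j'r=w_jg_j$ with $g_j\in\partial|b_j|$.

Let $\eta=e^{-L/10}\le p^{-20}$. The weight $w$ produced by a coefficient $x$ satisfies
$$\mu|x|\le0.9L\ \Longrightarrow\ p^\star_\mu(x)\le\eta\ \text{ and }\ (1-\eta)\mu\le w\le\mu,\tag{A.1}$$
$$(\mu-\omega)|x|\ge1.1L+2\log(\mu/\omega)\ \Longrightarrow\ \omega\le w\le(1+\eta)\omega.\tag{A.2}$$
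The second line follows from $w-\omega\le\mu e^{L_\mu-(\mu-\omega)|x|}$. Its premise persists when $\mu$ increases.

We work on the event
$$\mathcal E=\{\|A'\varepsilon\|_\infty\le\nu,\ \|\varepsilon\|^2\le8n\}.$$
A union bound and $\mathsf Ee^{\|\varepsilon\|^2/8}\le2^{n/2}$ give $\mathsf P(\mathcal E^c)\le2/p+e^{-n/2}$.

Define $U_0=S_0$ and
$$U_t=S_0\cup\{j:\mu_t|\Theta_j^t|>L/4\},\qquad m_t=|U_t|.$$
By (A.1) and $\mu_t\le2\mu_{t-1}$, the weights at step $t$ are at least $(1-\eta)\mu_t$ off $U_{t-1}$. Multiplying the KKT conditions by $\Theta=\Theta^t$ gives, with $\mu=\mu_t$ and $T=U_{t-1}$,
$$\|A\Theta\|^2+\tfrac\mu2|\Theta|_1\le\varepsilon'A\Theta+2\mu|\Theta_T|_1.\tag{A.3}$$

**Lemma A.1.** *There is $c_0\in(0,1)$ with the following property. Suppose (A.3) holds with $|T|\le m\le c_0s$. Put $\Lambda=4n$ if $\mu<4\nu$ and $\Lambda=0$ otherwise. Then*
$$\|\Theta\|\le C\Big(\sqrt\Lambda+\mu\sqrt m+\frac{\Lambda}{\mu\sqrt s}\Big),\qquad\|A\Theta\|^2+\mu|\Theta|_1\le C(\Lambda+\mu^2m).$$
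*If $\Theta$ comes from an EM step with $\mu\ge4\nu$, then also $\|\Theta\|_0\le Cm\le s$.*

*Proof.* Bound $\varepsilon'A\Theta$ by $\frac12\|A\Theta\|^2+4n$ or by $\nu|\Theta|_1$. This gives
$$\tfrac12\|A\Theta\|^2+\tfrac\mu4|\Theta|_1\le H:=\Lambda+2\mu\sqrt m\|\Theta\|.$$
Split $\Theta$ into blocks of size $s$ in decreasing order of magnitude. The norms of all blocks after the first sum to at most $|\Theta|_1/\sqrt s$. Hence
$$\kappa\|\Theta\|\le\|A\Theta\|+\frac{2|\Theta|_1}{\kappa\sqrt s}\le\sqrt{2H}+\frac{8H}{\kappa\mu\sqrt s}.$$
For small $c_0$, the terms in $\|\Theta\|$ on the right can be absorbed on the left. This proves the first bound, and then $H\le C(\Lambda+\mu^2m)$.

For the last claim we argue as in Zhang and Huang (2008). A nonzero coordinate outside $T$ has $|A_j'A\Theta|\ge w_j-\nu\ge\mu/2$. Any $l\le s$ such coordinates satisfy $l\mu^2/4\le\|A\Theta\|^2/\kappa^2\le C\mu^2m$. For small $c_0$ this excludes $l=s$, so their total number is at most $Cm$. ∎

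The next lemma uses only (A.3) and the definition of $U_t$. Its contraction argument is of the kind used by Zhang (2010).

**Lemma A.2.** *There are $c_1,C_1,a_0$ such that, for $a\ge a_0$ and $s\ge C_1q$, we have $\bar\mu:=c_1\sqrt L\ge16\nu$ and the following.*

*(i) If $s\ge C_1(q+n/L)$, then $m_t\le2q+2n/L\le c_0s$ whenever $\mu_t\le\bar\mu$.*

*(ii) Suppose $m_t\le c_0s$ at the last step with $\mu_t<4\nu$, or that there is no such step. Then $m_{t-1}\le2q$ for all $t\ge t_0$ with $\mu_t\le\bar\mu$. If $q=0$, then $\Theta^t=0$ for all $t\ge t_0$.*

*Proof.* If $m_{t-1}\le c_0s$ and $\mu_t\le\bar\mu$, Lemma A.1 gives
$$m_t\le q+\frac{16\mu_t^2\|\Theta^t\|^2}{L^2}\le q+Cc_1^4m_{t-1}+\frac{Cc_1^2\Lambda}{L}+\frac{C\Lambda^2}{sL^2}.$$
Choose $c_1$ small and $C_1$ large. In case (i) the right side is at most $q+m_{t-1}/2+n/L$, and induction applies.

Once $\mu_t\ge4\nu$, the bound is $q+m_{t-1}/2$. The integer $m_t-2q$ starts below $n$, so it is nonpositive after $\lceil\log_2n\rceil$ steps and stays so. If $q=0$, Lemma A.1 with $m=0$ then gives $\Theta^t=0$ at every later step, whatever the size of $\mu_t$. ∎

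Following Neal and Hinton (1998), we view EM as alternating minimization of
$$F_\mu(b,\gamma)=\tfrac12\|Y-Ab\|^2+\sum_j\big[\{\mu-(\mu-\omega)\gamma_j\}|b_j|+K_\mu(\gamma_j)\big],\qquad\gamma\in[0,1]^p.$$
Here
$$K_\mu(\gamma)=\gamma L_\mu+\gamma\log\gamma+(1-\gamma)\log(1-\gamma)+\log(1+e^{-L_\mu})\ge0$$
is the Kullback–Leibler divergence of Bernoulli$(\gamma)$ from Bernoulli$(p_\mu^\star(0))$. The minimizer in $\gamma_j$ is $p_\mu^\star(b_j)$. Therefore
$$F_{\mu_t}(b^t,\gamma^t)\le F_{\mu_t}(b^{t-1},\gamma)\qquad\text{for every }\gamma.\tag{A.4}$$

### A.2 Proof of Theorem 1

By Lemma A.2(i), both parts follow from the next lemma.

**Lemma A.3.** *For large enough $C_1$ and $a_0$, the hypotheses of Lemma A.2(ii) imply (3.1).*

*Proof.* We may assume $q\ge1$. For $t\ge t_0$ with $\mu_t\le\bar\mu$, apply Lemma A.1 with $m=2q$. Suppose the ladder goes higher, and let $t_1$ be the last step with $\mu_t\le\bar\mu$. Then $\mu_{t_1}>\bar\mu/2\ge8\nu$, so $t_1>t_0$. For $t\ge t_1$ put
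$$W_t=F_{\mu_t}(b^t,\gamma^t)-\tfrac12\|\varepsilon\|^2-\omega|b^*|_1,\qquad Z_t=\max\{qL,W_{t_1},\dots,W_t\}.$$
In (A.4), take $\gamma_j=1$ on the support of $b^{t_1-1}$ and $\gamma_j=p^\star_{\mu_{t_1}}(0)$ elsewhere. This gives
$$W_{t_1}\le\tfrac12\|A\Theta^{t_1-1}\|^2+2\nu|\Theta^{t_1-1}|_1+3L\|b^{t_1-1}\|_0\le CqL.$$

*The quantity $Z_t$ controls the iterate.* Suppose $m_{t-1}\le c_0s$, so that $\|\Theta^t\|_0\le Cm_{t-1}\le s$. After minimization over $\gamma_j$, the $j$th summand of $F_\mu$ vanishes at zero and has slope $\omega+(\mu-\omega)(1-p_\mu^\star)$ in $|b_j|$. It is thus at least $\omega|b_j|+(L/16)\mathbb 1\{\mu|b_j|>L/4\}$. Hence
$$W_t\ge\tfrac12\|A\Theta^t\|^2-2\nu|\Theta^t|_1+\tfrac L{16}(m_t-q)\ge\tfrac14\|A\Theta^t\|^2-C\nu^2m_{t-1}+\tfrac L{16}(m_t-q).$$
For large $a$ we have $C\nu^2\le L/32$. Induction from $m_{t_1-1}\le2q$ gives
$$m_t\le40Z_t/L,\qquad\|A\Theta^t\|^2\le10Z_t,\qquad\|b^t\|_0\le CZ_t/L.\tag{A.5}$$

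*Raising the rung changes $Z_t$ little.* Write $\mu=\mu_t$, $\mu'=\mu_{t+1}$ and $J=\{j:0<\mu|b^t_j|\le8L\}$. Let $\tilde\gamma_j=\gamma_j^t$ on $J$ and $\tilde\gamma_j=p_\mu^\star(b_j^t)$ elsewhere. Then $F_\mu(b^t,\tilde\gamma)\le F_\mu(b^t,\gamma^t)$, so (A.4) yields
$$W_{t+1}-W_t\le\frac{\mu'-\mu}{\mu}\sum_j\big\{\mu(1-\tilde\gamma_j)|b_j^t|+\tilde\gamma_j\big\}.$$
The zero coordinates contribute at most $pe^{-L}\le1$ to the sum. A coordinate with $x=\mu|b_j^t|>8L$ contributes at most $xe^{2L-3x/4}+1\le2$. On $J$ we have $1-\gamma^t_j\le2w_j^t/\mu$, so the contribution is at most $16Lw_j^t/\mu+1$. By the KKT conditions and (A.5),
$$\sum_{j\in J}w_j^t\le|J|\nu+\sqrt{|J|}\,\|A\Theta^t\|/\kappa\le CZ_t/\sqrt L.$$
It follows that
$$Z_{t+1}\le Z_t\Big\{1+C\,\frac{\mu'-\mu}{\mu}\Big(\frac{\sqrt L}{\mu}+\frac1L\Big)\Big\}.$$
Since $\mu'\le2\mu$, summing over steps gives
$$\sum\frac{\mu'-\mu}{\mu^2}\le\frac2{\mu_{t_1}}\le\frac C{\sqrt L},\qquad\sum\frac{\mu'-\mu}{\mu}\le2\sum\log\frac{\mu'}\mu\le2L.$$
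Thus $Z_t\le CqL$, with $C$ independent of $C_1$. For large $C_1$, (A.5) gives $m_t\le c_0s$, which closes the induction. Now (3.1) follows from (A.5) and the sparse Riesz condition. ∎

### A.3 Proof of Theorem 2

We use a perturbation bound.

**Lemma A.4.** *Two weighted LASSO problems with the same design and response $y$, and with weights satisfying $|w_j/w_j^\circ-1|\le\eta$, have residuals with $\|r-r^\circ\|^2\le2\eta\|y\|^2$.*

*Proof.* The KKT conditions give $\|r-r^\circ\|^2\le\sum_j(w_j^\circ-w_j)(|b_j|-|b_j^\circ|)$. In each problem, the penalty at the minimizer is at most $\|y\|^2/2$. ∎

*The design.* Let $\tau=1/\sqrt2$, so that the errors equal $2\tau$ or $-\tau$. Choose $\omega\in[1/n,2/n)$ so that $\tau$ is a rung. Put $\mu_-=2^{-10}\tau$ and $B=0.7L/\mu_-$. Let $k$ be an even integer nearest to $97n\mu_-/(30000B)$, so that $k\asymp n/L$. Put
$$N=n-k,\qquad\rho=\frac1{100\sqrt k},\qquad\delta=\frac{30}{B\sqrt k}.$$
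Write $\mathbb R^n=\mathbb R^N\oplus\mathbb R^k$. Fix $\sigma\in\{\pm1\}^k$ with zero sum, and let $z=\sigma/\sqrt k\in\mathbb R^k$. The columns of $A$ are:

- $N$ *drivers* $\alpha e_j-\rho z$, where $e_j$ is the standard basis of $\mathbb R^N$ and $\alpha^2=1-\rho^2$;
- $k$ *decoys* in $\mathbb R^k$, the columns of $D=\chi\{I-(1-\delta)\mathbf 1\mathbf 1'/k\}$, where $\chi^{-2}=1-(1-\delta^2)/k$.

All columns have unit norm, and all inner products between distinct columns are at most $2/k$ in absolute value. The matrix $A$ is block triangular, with $\|A^{-1}\|\le n^2$.

Let $\bar\varepsilon$ be the mean of the last $k$ errors. We work on the event that $0.1\le\sqrt k|\bar\varepsilon|\le3$ and that the fraction of positive errors among the first $N$ is within $n^{-1/3}$ of $1/3$. By the central limit theorem, its limiting probability exceeds $0.91$.

*The ideal problems.* Give the drivers weight $\mu$. Give the decoys weight $\bar w$, where $\bar w=\mu$ for $\mu\le\mu_-$ and $\bar w=\omega$ otherwise. Let $u$ and $b$ be the driver and decoy coefficients, let $g\in\partial|b|_1$, and let $\bar u,\bar b,\bar g$ be their averages. With $\mathrm{soft}(x,\mu)=(|x|-\mu)_+\,\mathrm{sign}(x)$, the KKT conditions are equivalent to
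$$u_j=\alpha^{-2}\,\mathrm{soft}(\alpha\varepsilon_j-x,\mu),\qquad x=\rho\bar w\,g'z/\chi,$$
$$\chi(b_i-\bar b)=P\sigma_i+(\varepsilon_{N+i}-\bar\varepsilon)-\frac{\bar w(g_i-\bar g)}{\chi},\qquad\chi\delta\,\bar b=\bar\varepsilon-\frac{\bar w\bar g}{\chi\delta},\tag{A.6}$$
where $P=N\bar u/(100k)$. In particular,
$$|x|\le\frac{\bar w}{100},\qquad\|u\|_\infty\le2,\qquad b_i=\bar b+P\sigma_i+O(1),\qquad P=\frac{300B\bar u}{97\mu_-}+o(B).$$
For rungs $\mu\le\tau$, direct averaging gives $\bar u=\mu/3-x+o(1)$. Also $B/300\le|\bar\varepsilon|/\delta\le B/10$. There are four cases.

1. If $\mu\le\mu_-/2$, then $|P|\le(103/194)B+o(B)$, so $\max_i|b_i-\bar b|\le0.54B$. If $|\bar b|>0.54B$, then $\bar g=\mathrm{sign}(\bar b)$ and (A.6) forces $|\bar b|\le B/10$, a contradiction. Thus $\|b\|_\infty\le1.08B$.
2. If $\mu=\mu_-$, take $g=\sigma$. Then $P=B+o(B)$ and $|\bar b|\le B/10$. Hence $\sigma_ib_i\in[0.89B,1.11B]$, which confirms this choice of $g$.
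3. If $2\mu_-\le\mu\le\tau$, take $g=\sigma$ again. Then $P\ge2B$ and $\sigma_ib_i\ge B$.
4. If $\mu\ge2\tau$, take $g=\mathrm{sign}(\bar\varepsilon)\mathbf 1$. Then $x=0$ and $u=0$. Since $\omega/\delta\le0.01/\sqrt k$, (A.6) gives $g_ib_i\ge B/400$ for all $i$.

*The actual iterates.* We claim that the weights at every step are within a factor $1\pm\eta$ of the ideal ones. This holds at the first step. If it holds at some step, Lemma A.4 and $\|A^{-1}\|\le n^2$ place the iterate within $o(1)$ of the ideal solution. For $\mu\ge4\tau$, the driver KKT inequalities are strict, so those coefficients vanish exactly.

At the next step, (A.1) therefore applies to all drivers. If the next rung is at most $\mu_-$, it also applies to the decoys, because $1.12\mu_-B<0.9L$. Otherwise (A.2) applies to the decoys. Indeed, $0.88B\cdot2\mu_->1.2L$ covers cases 2 and 3, and $2\tau B/400>3L$ covers case 4. This proves the claim.

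For $t\ge t_0$ we are in case 4. All $k$ decoys are selected, and $\|\beta^{(t)}\|^2\ge k(B/401)^2/n\ge cL$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 1

The function $f$ is convex and even. So is
$$\tilde f(y)=\tfrac12\|y\|^2-f(y)=\max_u\{y'Xu-\tfrac12\|Xu\|^2-\lambda|u|_1\}.$$
The expectation in the lemma equals
$$G(v)=(2\pi)^{-n/2}\int e^{-\tilde f(y)-f(y-v)}\,dy.$$
The integrand is log-concave in $(y,v)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). Since $G$ is also even, $G(v)^2=G(v)G(-v)\le G(0)^2=1$. ∎

### B.2 Proof of Theorem 3

Write $f_\mu(y)=\min_u\{\frac12\|y-Au\|^2+\mu|u|_1\}$. For a nonempty $S\subset\{1,\dots,p\}$, let
$$I_{S,\mu}=\int_{\mathbb R^S}e^{f_\mu(\varepsilon)-f_\mu(\varepsilon-Ah)}\Big(\frac{\mu}{2p}\Big)^{|S|}e^{-\mu|h|_1/p}\,dh.$$
Lemma 1 gives $\mathsf EI_{S,\mu}\le1$. The map $h\mapsto f_\mu(\varepsilon-Ah)$ is $\mu$-Lipschitz in $\ell_1$. Hence, for every $h\in\mathbb R^S$,
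$$I_{S,\mu}\ge(p+1)^{-|S|}\exp\{f_\mu(\varepsilon)-f_\mu(\varepsilon-Ah)-\mu|h|_1/p\}.$$

The grid $\omega(1+1/p)^i$ has at most $p^2$ points in $[\omega,4\nu]$. By Markov's inequality, with probability at least $1-1/p$ we have $I_{S,\mu}\le p^{5|S|}$ for all $S$ and all grid points. Intersect this event with $\mathcal E$.

Rounding $\mu$ down to the grid cannot increase $f_\mu(\varepsilon-Ah)$, and it lowers $f_\mu(\varepsilon)$ by at most $\|\varepsilon\|^2/(2p)\le4$. Take $h=\Theta_U$, where $\Theta=b-b^*$. For all $\mu\in[\omega,4\nu]$, all $b$ and all $U\supset S_0$, we obtain
$$\tfrac12\|Y-Ab\|^2+\mu|b_{U^c}|_1\ge f_\mu(\varepsilon-A\Theta_U)\ge f_\mu(\varepsilon)-\frac{\mu|\Theta|_1}{p}-7|U|\log p.\tag{B.1}$$
Next compare $b^t$ with $b^*+\hat u$, where $\hat u$ attains $f_\mu(\varepsilon)$ and $\mu=\mu_t$. All weights are at most $\mu$, so
$$\tfrac12\|Y-Ab^t\|^2+\sum_{j\notin S_0}w_j^t|b_j^t|\le f_\mu(\varepsilon)+\mu|\Theta^t_{S_0}|_1.\tag{B.2}$$

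*Part (a).* Suppose $U_{t-1}=\emptyset$. If $\mu_t<4\nu$, then (B.2) gives $\mu_t|b^t|_1\le8n$. Subtracting (B.1) with $U=U_t$ yields
$$m_tL/4\le9+7m_t\log p,$$
so $U_t=\emptyset$. If $\mu_t\ge4\nu$, all weights exceed $\|A'\varepsilon\|_\infty$, so $b^t=0$. Induction proves (a).

*Part (b).* Put
$$M_t=\max_{l\le t}m_l,\qquad E=qL+\sqrt{qnL}+n\sqrt{q/s}.$$
Consider a step $t$ on a rung $\mu<4\nu$ whose first step is $t'$, and suppose $M_{t-1}\le c_0s$. Let $\Delta$ denote any quantity bounded by $C(E+M_t\log p)$. For $t'\le l\le t$, Lemma A.1 gives
$$\mu|\Theta^l|_1\le Cn\log p,\qquad\mu|\Theta^l_{S_0}|_1\le\mu\sqrt q\,\|\Theta^l\|\le\Delta.$$
Take $U=U_{t-1}\cup U_t$. The weights off $U$ are at least $(1-\eta)\mu$, so (B.1) gives
$$\tfrac12\|Y-Ab^t\|^2+\sum_{j\notin U}w_j^t|b_j^t|\ge f_\mu(\varepsilon)-\Delta.\tag{B.3}$$
On $U_t\setminus S_0$ we have $w_j^t|b_j^t|\ge(1-\gamma_j^t)L/4$. Subtracting (B.3) from (B.2) therefore gives
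$$\sum_{j\in U_t\setminus S_0}(1-\gamma_j^t)\le\Delta/L.\tag{B.4}$$

We next show that
$$\tfrac12\|Y-Ab^t\|^2+\sum_{j\notin S_0}\{w_j^t|b_j^t|+K_\mu(\gamma_j^t)\}\le f_\mu(\varepsilon)+L_\mu m_{t'-1}+\Delta.\tag{B.5}$$
For $t=t'$, this follows from (B.2), because $K_\mu\le L_\mu+1$ everywhere and $\gamma_j^{t'}\le\eta$ off $U_{t'-1}$.

For $t>t'$, repeated use of (A.4) gives $F_\mu(b^t,\gamma^t)\le F_\mu(b^{t'},\tilde\gamma)$, where $\tilde\gamma$ equals one on $S_0$ and $\gamma^{t'}$ elsewhere. The terms indexed by $S_0$ sum to at least $\omega|b^t_{S_0}|_1$ on the left, and to at most $\omega|b^{t'}_{S_0}|_1+3qL$ on the right. These bounds differ by at most $\Delta$, so (B.5) follows from the case $t=t'$.

Subtract (B.3) from (B.5) and use $K_\mu(\gamma)\ge\max\{0,\gamma L_\mu-\log2\}$. This gives
$$\sum_{j\in U_t\setminus S_0}\gamma_j^t\le m_{t'-1}+\Delta/L.$$
Adding (B.4), we find
$$m_t\le M_{t'-1}+CE/L+(C/a)M_t.$$
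For large $a$ it follows that $M_t\le(1+C/a)(M_{t'-1}+CE/L)$ throughout the rung, however many steps it takes. After $R$ rungs,
$$M_t\le CRe^{CR/a}E/L.$$

Let $Q=q^{1/3}(n/L)^{2/3}$. Then $\sqrt{qn/L}=q^{1/4}Q^{3/4}\le q+Q$. Also $(n/L)\sqrt{q/s}\le Q$, because $s\ge Q$. Thus $E/L\le2(q+Q)$. For large $C_1$ we get $M_t\le c_0s$, which closes the induction. Lemma A.3 completes the proof. ∎

### B.3 Proof of Theorem 4

*The design.* Let $k=2\lceil C_\kappa s\rceil$, with $C_\kappa$ large. Put
$$d=\lfloor n/\sqrt{\log n}\rfloor,\qquad N=n-k-d-1,\qquad\rho=k^{-1/2},\qquad\alpha^2=1-\frac1{4k}.$$
Write $\mathbb R^n=\mathbb R^N\oplus\mathbb R^d\oplus\mathbb R^k\oplus\mathbb Rz$, with $z$ a unit vector. Let $e_j$ and $f_i$ be the standard bases of $\mathbb R^N$ and $\mathbb R^k$. Fix $\sigma\in\{\pm1\}^k$ with zero sum.

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{\pm1\}^d$, and define the unit vectors $h_j=\rho z+\sqrt{(1-\rho^2)/d}\;\xi_j$. The columns of $A$ are:

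- two *signals*, $A_1=\alpha z+\frac1{2k}\sum_i\sigma_if_i$ and $A_2=\rho\sum_if_i$;
- $k$ *decoys* $f_i$;
- $2N$ *absorbers* $(e_j\pm h_j)/\sqrt2$.

All have unit norm, and $p=2n-k-2d\in[n,2n]$. For absorber coefficients $u=(u_j^\pm)$, put $x_j=(u_j^++u_j^-)/\sqrt2$ and $v_j=(u_j^+-u_j^-)/\sqrt2$. The absorbers contribute $\sum_j(x_je_j+v_jh_j)$ to the fit. Let $M$ be the absorber block with its $z$ row set to zero.

A $d\times N$ random sign matrix satisfies $\mathrm{SRC}(s',\kappa')$ with probability tending to one when $s'\log(eN/s')\le c(\kappa')d$ (Baraniuk et al., 2008). Take $s'=\lfloor n/(\log n)^{3/4}\rfloor$. Then $M$ is as close to an isometry as we please on $s'$-sparse vectors.

For an $s$-sparse unit vector $b$, the term $\rho\sum_jv_j$, the $\mathbb R^k$ component of $b_1A_1$, and the cross term between $A_2$ and the decoys are all $O(\sqrt{s/k})$. Hence $\mathrm{SRC}(s,\kappa)$ holds for large $C_\kappa$.

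*The signal.* Choose an absolute constant $K\ge12$ such that a standard normal variable $\zeta_0$ satisfies
$$\mathsf E(|\zeta_0|-2x)_+^2\le\mathsf P(|\zeta_0|\ge1.5x)/50\qquad\text{for }x\ge K.$$
Let $\mu_+$ be the rung in $[K,2K)$, and put $\pi_+=\mathsf P(|\zeta_0|\ge1.5\mu_+)$. Choose $\mu_-\in\omega2^{\mathbb Z}$ so that
$$B:=\frac{0.7L}{\mu_-}\in\Big(\frac{\pi_+n}{16k^{3/2}},\ \frac{\pi_+n}{8k^{3/2}}\Big].$$
The bounds on $s$ and $\lambda_1$ give $5L\omega\sqrt k\le\mu_-\le1/10$ for small $c$. Thus $\mu_-$ is a rung, and $B\ge7L$. Set
$$b_1^*=2kB,\qquad b_2^*=\sqrt k\,B/10.$$
Then $\beta_{02}\ge c\sqrt n/s$, and $f_i'Y=\sigma_iB+B/10+f_i'\varepsilon$.

*The event.* Let $\varepsilon_{(d)}$ be the $\mathbb R^d$ component of $\varepsilon$, and let $J=\{j\le N:|\varepsilon_j|\ge1.5\mu_+\}$. With probability tending to one,
$$\|\varepsilon\|_\infty\vee\|M'\varepsilon\|_\infty\le\nu,\qquad\|\varepsilon\|^2\le8n,\qquad\|\varepsilon_{(d)}\|^2\le2d,\qquad\sum_{j\le N}(|\varepsilon_j|-2\mu_+)_+^2\le\frac{\pi_+n}{30}.$$

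Consider also the convex set
$$\mathcal Z=\Big\{\sum_{j\in J}v_j(1,\xi_j):|v_j|\le1\Big\}\subset\mathbb R^{1+d}.$$
Its support function at a unit vector $(\phi_0,\phi)$ is $\sum_{j\in J}|\phi_0+\phi'\xi_j|$. Each term has second moment one and fourth moment at most three, so its mean is at least $1/\sqrt3$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected supremum of the deviation of this sum from its mean, given $J$, is at most $4\sqrt{|J|(d+1)}=o(n)$.

Since $|J|/n-\pi_+\to0$ in probability, $\mathcal Z$ contains the centered ball of radius $\pi_+n/2$ with probability tending to one. By Fubini's theorem, we can fix the $\xi_j$ so that the design conditions hold and all these events have probability tending to one over $\varepsilon$. We work on their intersection.

*Rungs $\mu\le\mu_+$.* We prove by induction that
$$b_1=b_2=0,\qquad\|u\|_\infty\le2\nu,\qquad\sigma_ib_{f_i}\in[0.88B,1.12B].\tag{B.6}$$
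At the first step all weights equal $\mu$. At a later step, (B.6) for the preceding iterate and (A.1) put the signal and absorber weights in $[(1-\eta)\mu,\mu]$. The same holds for the decoys if $\mu\le\mu_-$. If $\mu\ge2\mu_-$, their weights are at most $2\omega$ by (A.2).

Impose $b_1=b_2=0$ for the moment, so that the problem splits into two blocks. The decoy solution is $b_{f_i}=f_i'Y-\sigma_iw_{f_i}$. It satisfies (B.6), because $\nu+\mu=o(B)$.

For the absorbers, first take all weights equal to $\mu$, and set $x_j=\mathrm{soft}(\varepsilon_j,\sqrt2\mu)$. Then $|x_j|\ge1$ on $J$. The vector
$$\Big(\sqrt k\,(\alpha b_1^*+z'\varepsilon),\ \sqrt{d/(1-\rho^2)}\;\varepsilon_{(d)}\Big)$$
has norm at most $\pi_+n/4+o(n)$, so it lies in $\mathcal Z$. Thus there is $v$ with $|v_j|\le|x_j|$ and
$$\sum_jv_jh_j=(\alpha b_1^*+z'\varepsilon)z+\varepsilon_{(d)}.$$
Each corresponding $u_j^\pm$ is zero or has the sign of $x_j$. The residual vanishes on $\mathbb R^d\oplus\mathbb Rz$, and the KKT conditions hold. For the actual weights, Lemma A.4 and $\|Y\|\le n$ then give $|z'r|\le n^{-8}$ and $|h_j'r|\le n^{-8}$.

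It remains to check the two signal columns. We have
$$|A_1'r|\le n^{-8}+\mu/2,\qquad|A_2'r|=\rho\Big|\sum_i\sigma_iw_{f_i}\Big|\le\mu/2.$$
The last inequality uses the bound $\eta\mu\sqrt k$ when $\mu\le\mu_-$ and the bound $2\omega\sqrt k$ otherwise. Both KKT inequalities are strict. So the restricted solution is optimal, and every minimizer has $b_1=b_2=0$ and these decoy coefficients.

Finally, $u_j^+u_j^-<0$ would force $\sqrt2|h_j'r|\ge\mu\ge1/n$, which is false. Hence $|u_j^+|+|u_j^-|=\sqrt2|x_j|\le\sqrt2(|\varepsilon_j|+n^{-8})\le2\nu$. This proves (B.6).

*The absorbers on higher rungs.* At every step, the KKT conditions for $A_1$ and the decoys give $|z'r|\le2\mu$. Let $T$ be the set of absorbers whose preceding coefficient exceeded $L/(4\mu_{t-1})$ in absolute value, with $T=\emptyset$ at the first step. Multiplying the absorber KKT conditions by $u$, and using $|\rho\sum_jv_j|\le\rho|u|_1$, gives
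$$\|Mu\|^2+0.9\mu|u|_1\le\varepsilon'Mu+\mu|u_T|_1.\tag{B.7}$$
This implies (A.3) for the design $M$, with $q=0$, order $s'$ and constant $1/2$. Since $s'L/n\to\infty$, Lemma A.2 applies. It gives $|T|\le2n/L$ before step $t_0$, and $u=0$ from step $t_0$ on.

For $t<t_0$ with $\mu\ge2\mu_+$, we have $\mu\le8\nu$, and Lemma A.1 gives
$$|u_T|_1\le\sqrt{|T|}\,\|u\|=O\big(n(\log n)^{-1/8}\big).$$
Split each $\varepsilon_j$, $j\le N$, into its truncation to $[-\mu,\mu]$ and a remainder. This shows that
$$\varepsilon'Mu-\|Mu\|^2\le\frac{\mu|u|_1}{\sqrt2}+\frac14\sum_{j\le N}(|\varepsilon_j|-\mu)_+^2+\frac14\|\varepsilon_{(d)}\|^2.$$
Insert these bounds in (B.7) and use $\mu\ge24$. At every step with $\mu\ge2\mu_+$, we obtain
$$|u|_1\le\pi_+n/400.\tag{B.8}$$

*The decoys on higher rungs.* We show that at every step with $\mu\ge2\mu_+$,
$$w_{f_i}\le2\omega,\qquad w_1\le2\mu_+,\qquad w_2\ge(1-\eta)\mu.\tag{B.9}$$
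At the first such step $\mu=2\mu_+$, and (B.9) follows from (B.6).

Suppose (B.9) holds at some step. Then $|f_i'r|\le2\omega$, so $|A_2'r|\le2\omega\sqrt k<w_2$ and $b_2=0$. Also $|z'r|\le3\mu_+$. The $z$ coordinate of the residual and (B.8) give
$$\alpha|b_1^*-b_1|\le\rho|u|_1+\nu+3\mu_+.$$
Since $b_1^*>\pi_+n/(8\sqrt k)$, this implies $|b_1^*-b_1|\le b_1^*/40$. Consequently,
$$b_{f_i}=\frac{\sigma_i(b_1^*-b_1)}{2k}+\frac B{10}+f_i'(\varepsilon-r)\ge\frac B{10}-\frac B{40}-o(B)\ge\frac B{16}.$$
Because $B\ge7L$ and $2\mu_+\ge24$, (A.2) applies at the next step to $b_1$ and to every decoy, while (A.1) applies to $b_2$. So (B.9) persists.

Thus, for all $t\ge t_0$, the second signal is estimated by zero and all $k\ge s$ decoys are selected. ∎
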